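\documentclass{article}
\usepackage[left=1.25in,top=1in,bottom=1in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\argmax}{\operatorname{argmax}}
\newcommand{\diag}{\operatorname{diag}}

\title{Adam Turns Weight Normalisation into Logit Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers trained on long-tailed data are often corrected post-hoc, either by dividing each logit by the norm of its weight vector, or by subtracting the log of its class prior. \citet{Menon21} observed that Adam gives rare labels weight norms at least as large as those of frequent labels, and concluded that the first correction fails under this optimiser. We ask what Adam's weight norms measure, and what dividing by them does. For a softmax layer trained by minibatch Adam with $\beta_2$ close to one, we show that in the long run weight normalisation projects an explicit direction out of the features. In log-linear models where no feature is privileged, the norms become an affine function of the log prior, decreasing when there are many labels, and weight normalisation with exponent $\tau$ becomes \emph{logit adjustment with the same $\tau$}. It is then consistent for the balanced error, even on problems where no rescaling of any fixed risk minimiser is. With decoupled weight decay, or over shorter horizons, we find a second source of anti-correlation between norms and frequencies, which fades as the number of labels grows.
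\end{abstract}

\section{Introduction}

A classifier fitted to long-tailed data tends to neglect its rare labels. Two simple remedies act after training. \emph{Weight normalisation} divides the logit of label $y$ by $\|w_y\|^\tau$, where $w_y$ is its weight vector~\citep{Kang20}. \emph{Logit adjustment} subtracts $\tau\log\pi_y$, where $\pi_y$ is its prior.

\citet{Menon21} gave two reasons to prefer the second. One is that the Bayes-optimal correction for the balanced error is additive, and division cannot imitate it: a negative logit stays below a positive one however both are rescaled. The other is empirical. In their Figure~1, the norms follow the class frequencies under SGD with momentum, but under Adam they are anti-correlated with the frequencies, or flat. To our knowledge, this observation has not been explained.

In this paper, we ask: \emph{what do the weight norms measure under Adam, and what does dividing by them do?} Adding one vector to every $w_y$ leaves the loss unchanged, but changes the norms. The optimiser alone decides this common shift, and we compute it for Adam. Without weight decay, the shift grows without bound. For non-negative features and many labels it makes \emph{all} logits negative, so that dividing by a larger norm now \emph{helps} a label. In the models we study, the anti-correlated norms supply exactly the help that the balanced error requires.

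Our contributions are:
\begin{enumerate*}[label=(\roman*)]
\item we determine which risk minimiser minibatch Adam and AdamW approach on a softmax layer (\S\ref{sec:shift});
\item we derive the limit of weight normalisation under Adam, give conditions under which it equals logit adjustment, and show that convergence to a fixed minimiser cannot achieve this (\S\ref{sec:norm});
\item we give a model in which, before the shift has grown, both the anti-correlated and the nearly flat norms provably occur (\S\ref{sec:early}).
\end{enumerate*}
Table~\ref{tbl:summary} gives an overview.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Optimiser} & \textbf{Common shift} & \textbf{Larger norms} & \textbf{Consistent?}\\
\midrule
SGD, momentum & Mean is zero & Frequent (Cor.~\ref{cor:example}) & $\times$ (Thm.~\ref{thm:finite})\\
AdamW, $1-\beta_2\ll\lambda\ll1$ & Weighted mean is zero & Rare (Thm.~\ref{thm:early}) & $\times$ (Thm.~\ref{thm:finite})\\
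Adam, long run & Diverges & Rare (Thm.~\ref{thm:consistent}) & $\checkmark$ (Thm.~\ref{thm:consistent})\\
\bottomrule
\end{tabular}
\caption{Weight norms, and consistency of weight normalisation for the balanced error. Each entry holds in the model of the result cited.}
\label{tbl:summary}
\end{table}

\section{Problem setup and related work}

Let $\Pr$ be a distribution over instances $x$ and labels $y\in[L]$, with priors $\pi_y$ and imbalance ratio $\rho=\max_y\pi_y/\min_y\pi_y$. The \emph{balanced error} of a classifier $\hat y$ is $\frac1L\sum_y\Pr(\hat y(x)\ne y\mid y)$, and its balanced accuracy is one minus this. The optimal classifier is $\argmax_y\Pr(x\mid y)$.

We learn logits $f_y(x)=w_y^\top\Phi(x)$ on a fixed representation $\Phi(x)\in\Real^D$; learned representations are discussed in \S\ref{sec:discussion}. Let $W$ have rows $w_y$, let $p_y(x)\propto e^{f_y(x)}$, and let $R(W)=\E[-\log p_y(x)]$. Norms are Euclidean or Frobenius. Throughout, we assume that for some $c_0>0$,
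\begin{equation}\label{eqn:assume}
|\Phi_j(x)|\le1,\qquad \Pr(y\mid x)\ge c_0,\qquad \E[\Phi\Phi^\top]\succeq c_0I .
\end{equation}
The minimisers of $R$ are then the matrices with rows $w_y^*+u$, $u\in\Real^D$, where $W^*$ is the unique minimiser with $\sum_yw_y^*=0$. We write $d(W)$ for the distance from $W$ to this set.

\textbf{Post-hoc correction}. For $\tau\ge0$, weight normalisation and logit adjustment respectively predict
\[
\argmax_y\ f_y(x)/\|w_y\|^\tau
\qquad\text{and}\qquad
\argmax_y\ f_y(x)-\tau\log\pi_y ,
\]
with ties broken arbitrarily. Only the first depends on the shift $u$.

\textbf{Adam and AdamW}. Let $g_t$ be the gradient at $W_{t-1}$ of the average loss on a fresh minibatch of $B$ independent examples. Starting from $m_0=v_0=0$, we run, coordinatewise,
\begin{gather*}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
U_t=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon},\qquad
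W_t=W_{t-1}-\eta_t(U_t+\lambda W_{t-1}).
\end{gather*}
This is Adam~\citep{Kingma15} if $\lambda=0$, and AdamW~\citep{Loshchilov19} if $\lambda>0$. Put
\[
h=1-\beta_2,\qquad T_t=\eta_1+\dots+\eta_t .
\]
We assume $0\le\beta_1\le\beta_2<1$ and $0<\epsilon\le h$, as holds for the default values. The step sizes $\eta_t\in(0,1]$ are non-increasing, with $T_t\to\infty$ and $\chi=\sum_t\eta_t^q<\infty$ for a fixed $q\in(1,2)$. Unless stated otherwise, the constants $C,c>0$, and those in $O(\cdot)$, depend only on $L,D,B,\beta_1$ and $c_0$.

\textbf{Existing analyses of weight norms}. Larger norms for frequent labels have been derived from $\ell_2$ regularisation with unconstrained features~\citep{Thrampoulidis22}. Full-batch Adam on separable data, and full-batch AdamW, are governed by the $\ell_\infty$ norm instead~\citep{Zhang24,Xie24}; these results do not order the norms by frequency. \citet{Hasegawa25} justify a multiplicative correction through neural collapse, which is a different mechanism from ours.

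\textbf{Existing analyses of the common shift}. The rows of every softmax gradient sum to zero. Hence SGD and momentum keep $\sum_yw_y=0$ if it holds initially~\citep{Kunin21}, and the only risk minimiser they can then reach is $W^*$. \citet{Stollenwerk25} showed that Adam breaks this law, and attributed to it the common shift of word embeddings. \citet{Kar26} gives an exact one-step formula for the shift and a rate for sign descent in a unigram model, and notes that the shift does not affect softmax predictions. These works do not determine its long-run direction under Adam, or its effect on weight normalisation.

\textbf{Existing analyses of Adam's bias}. Adam may fail to minimise a convex risk~\citep{Reddi18}. With small steps it follows the \emph{Adam vector field} of \citet{Dereich24}; see \citet{Dereich25a}. For strongly convex problems and bounded iterates, \citet{Dereich25b} bound the resulting error by a multiple of $(1-\beta_2)/B$ for large $B$, and trace it to asymmetry of the noise. We use the same vector field, along the directions in which the risk is flat.

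\section{Weight norms under Adam: a dynamical view}\label{sec:shift}

We first determine the shift. Let $r_y$ be the residual at $W^*$, i.e., the indicator that the label is $y$, minus $p_y(x)$. Define
\[
S_{yj}=\E[r_y^2\,\Phi_j^2],\qquad K_{yj}=\E[r_y^3\,\Phi_j^3].
\]
The \emph{weighted mean} $z(W)\in\Real^D$ and the \emph{drift} $a\in\Real^D$ are
\begin{equation}\label{eqn:za}
z_j(W)=\frac{\sum_y\sqrt{S_{yj}}\;w_{yj}}{\sum_y\sqrt{S_{yj}}},
\qquad
a_j=\frac1{2\sqrt B}\cdot\frac{\sum_yK_{yj}/S_{yj}}{\sum_y\sqrt{S_{yj}}}.
\end{equation}
Intuitively, near a minimiser Adam divides the gradient of $w_{yj}$ by a multiple of $\sqrt{S_{yj}}$. It thus nearly conserves $z$, where SGD conserves the plain mean. The conservation is imperfect, because a large gradient inflates the denominator of its own step. This leaves a drift proportional to $h$ and to the skewness of the noise.

\begin{theorem}\label{thm:shift}
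If $h+\lambda\le c$, the following hold for every $W_0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Almost surely, $\limsup_td(W_t)\le C(h+\lambda)$.
\item Almost surely,
\begin{align*}
\limsup_t\Big\|\frac{z(W_t)}{hT_t}+a\Big\|&\le Ch&&\text{if }\lambda=0,\\
\limsup_t\Big\|z(W_t)+\frac h\lambda a\Big\|&\le C\frac{(h+\lambda)^2}\lambda&&\text{if }\lambda>0 .
\end{align*}
\item Suppose $\lambda=0$ and $d(W_0)\le c$. With probability tending to one as $\chi\to0$, for all $t$,
\begin{align*}
d(W_t)&\le C\big(d(W_0)e^{-cT_t}+h\big),\\
\|z(W_t)-z(W_0)+hT_ta\|&\le C\big(d(W_0)^2+h^2(1+T_t)\big).
\end{align*}
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. The theorem needs no projection step, no bound on the iterates, and no correct specification of the model. When the model is well specified,
\begin{equation}\label{eqn:moments}
S_{yj}=\E[p_y(1-p_y)\Phi_j^2],\qquad K_{yj}=\E[p_y(1-p_y)(1-2p_y)\Phi_j^3].
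\end{equation}
For non-negative features, each label whose probability stays below $\frac12$ thus pushes all the weights downwards. Observe also that $a=0$ when $L=2$, since $r_1=-r_2$. Binary problems therefore cannot show the effect we describe next.

\section{Weight normalisation under Adam}\label{sec:norm}

We now show that a growing shift makes weight normalisation additive. We then identify when the added term is the right one.

\subsection{The limiting prediction rule}

Say that weight normalisation is \emph{$\delta$-close} to scores $\bar f_y(x)$ if, for some number $A>0$ and function $b$,
\[
\big|A\cdot f_y(x)/\|w_y\|^\tau+b(x)-\bar f_y(x)\big|\le\delta\qquad\text{for all }x,y.
\]
Its prediction then maximises $\bar f_y(x)$ up to $2\delta$. Put $\xi=h+\lambda/h$, so that $\xi=1-\beta_2$ for Adam. In this section, constants may also depend on $\tau$ and $\|a\|$.

\begin{theorem}\label{thm:limit}
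Suppose $a\ne0$, and let $\hat a=a/\|a\|$. If $\xi\le c$, then almost surely, for all large $t$, the rows of $W_t$ satisfy
\begin{equation}\label{eqn:normgap}
\|w_y\|-\|w_{y'}\|=-\hat a^\top(w_y^*-w_{y'}^*)+O(\xi),\qquad \|w_y\|/\|w_{y'}\|=1+O(\xi),
\end{equation}
and weight normalisation is $O(\xi)$-close to
\begin{equation}\label{eqn:limit}
\bar f_y(x)=w_y^{*\top}\big(I-\tau\,\hat a\hat a^\top\big)\Phi(x).
\end{equation}
\end{theorem}

In words, up to a common constant, the norm of $w_y$ is \emph{minus the logit of $y$ at the feature vector $\hat a$}. Normalisation subtracts a multiple of that logit. The norms are nearly equal as ratios, and yet dividing by them has an effect of order one, because the logits are large. The direction $\hat a$ does not depend on the batch size, momentum, step sizes or initialisation.

A rule of the form~\eqref{eqn:limit}, with the mean feature in place of $\hat a$, was proposed on causal grounds by \citet{Tang20}. Similarly, \citet{Zhao21} correct a language model using its prediction on a content-free input. Here the rule arises from the optimiser.

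\subsection{Consistency for the balanced error}

For~\eqref{eqn:limit} to be logit adjustment, $\hat a$ should be uninformative about the label. We verify this in the following model. The features are non-negative and sum to one. Under a base distribution $Q$, their law is invariant to permuting coordinates, and $\E_Q[\Phi\Phi^\top]\succ0$. The class-conditionals are
\begin{equation}\label{eqn:model}
\Pr(dx\mid y)=e^{\theta_y^\top\Phi(x)}\,Q(dx),
\end{equation}
where each $\theta_y$ is a rearrangement of one vector $\theta$ with $\E_Qe^{\theta^\top\Phi}=1$. Thus the labels are equally distinctive, but favour different features. An example is multinomial na\"ive Bayes on documents of fixed length, with word distributions that are rearrangements of one another. There is no bias term. Put $\Lambda=\exp(\max_j\theta_j-\min_j\theta_j)$.

\begin{theorem}\label{thm:consistent}
In the model~\eqref{eqn:model}, consider either of two cases.
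\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item \emph{Symmetric labels.} A transitive group of coordinate permutations preserves the multiset $\{(\theta_y,\pi_y)\}_y$, and $a\ne0$. Put $\delta=0$.
\item \emph{Random labels.} The priors are arbitrary, and the $\theta_y$ are independent uniform rearrangements of $\theta$. For $\zeta\in(0,1)$ and a constant $C_\Lambda$ depending only on $\Lambda$, suppose
\[
\delta=C_\Lambda\cdot\frac{(1+\log\rho)\sqrt{\log(4D/\zeta)}}{\sum_y\sqrt{\pi_y}}\le1 .
\]
\end{enumerate}
The following holds in case (a), and with probability at least $1-\zeta$ over the $\theta_y$ in case (b). For small $\xi$, almost surely, for all large $t$, weight normalisation is $(\tau\delta+O(\xi))$-close to
\[
\log\Pr(y\mid x)-\tau\log\pi_y .
\]
For $\tau=1$, its balanced accuracy is at least $e^{-2\delta-O(\xi)}$ times the Bayes-optimal one. If $a$ has positive entries, then also
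\[
\Big|\frac{\|w_y\|-\|w_{y'}\|}{\sqrt D}-\log\frac{\pi_{y'}}{\pi_y}\Big|\le2\delta+O(\xi).
\]
The entries are positive in case (b), and in case (a) whenever $L\ge C_\Lambda$.
\end{theorem}

Case (a) gives consistency as $\beta_2\to1$ at any signal strength. Its condition $a\ne0$ is generic when $L\ge3$: if $\theta$ is scaled by $\gamma$ and renormalised, it fails only for isolated values of $\gamma$. Case (b) needs no symmetry of the priors. For fixed $\Lambda$ and $D$ polynomial in $L$, we have $\delta\to0$ as $L\to\infty$ for any fixed imbalance ratio, and for Zipf priors with exponent below two. (The best balanced accuracy is then at most $\Lambda/L$, which is why we bound a ratio.)

\subsection{Comparison to convergent optimisers}

Could a well-chosen finite shift do the same? It cannot, even if the norms are replaced by arbitrary scale factors.

\begin{theorem}\label{thm:finite}
In the model~\eqref{eqn:model}, suppose the $\theta_y$ are distinct, the priors take at least three values, and the support of $\Phi$ contains a neighbourhood of the centre of the simplex. For every minimiser $W$ of $R$ and all $\nu_1,\dots,\nu_L>0$, the rule $\argmax_yf_y(x)/\nu_y$ has suboptimal balanced error.
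\end{theorem}

The objection of \citet{Menon21} to multiplicative corrections thus applies to every optimiser that converges to a risk minimiser. Adam escapes it because its weights diverge.

The difference can be large. Let both instances and labels be the $21$ two-element subsets of $\mathbb Z_7$. Let $\Phi(x)\in\Real^7$ be half the indicator vector of $x$, and let $\Pr(x\mid y)\propto e^{\gamma|x\cap y|}$ for some $\gamma>0$. Make each of the seven labels $\{i,i+1\}$ more likely than each other label by a factor $\rho=e^{6\gamma}$.

\begin{corollary}\label{cor:example}
In this problem:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item At the SGD solution $W^*$, frequent labels have the larger norms, and weight normalisation has balanced error at least $2/3$ for every $\tau$.
\item Under Adam with $\beta_2$ close enough to one, almost surely for all large $t$, rare labels have the larger norms, and weight normalisation with $\tau=1$ is exactly Bayes-optimal. Its balanced error is at most $20e^{-\gamma}$.
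\end{enumerate}
\end{corollary}

The two optimisers order the norms just as \citet{Menon21} report. However, normalisation fails where the norms follow the frequencies, and succeeds where they do not.

\section{Weight norms before the shift has grown}\label{sec:early}

The drift is negligible if $h\ll\lambda$ or $hT_t\ll1$. Theorem~\ref{thm:shift} then points to the minimiser with weighted mean zero,
\[
w_y^\dagger=w_y^*-z(W^*).
\]
This agrees with the observation of \citet{Loshchilov19} that, for a fixed preconditioner, decoupled decay acts as a reweighted $\ell_2$ penalty. We now show that $W^\dagger$ also has anti-correlated norms. Frequent labels have noisier gradients, so the origin is placed nearer to their weight vectors.

\subsection{Anti-correlated and flat norms}

Let $L\ge3$. Take distinct codewords $\mu_y\in\{\pm1\}^{D-1}$, such that any two are exchanged by a coordinate permutation fixing the rest; e.g., $\mu_y=2e_y-\one$. They are then at a common distance $\ell$. Let $x\in\{\pm1\}^{D-1}$ be a noisy codeword, with $\Pr(x\mid y)\propto e^{\gamma\mu_y^\top x}$ and $\gamma>0$, and let $\Phi(x)=(x,1)$. We write $\underline w_y$ for $w_y$ without its bias coordinate.

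\begin{theorem}\label{thm:early}
Let $s$ be the probability vector with $s_y\propto\sqrt{\E[\Pr(y\mid x)(1-\Pr(y\mid x))]}$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For all priors and all $\gamma$,
\[
\|\underline w_y^\dagger\|^2=\tfrac12\gamma^2\ell^2\big(1-2s_y+\|s\|^2\big),
\qquad\text{and}\qquad
\pi_y>\pi_{y'}\implies\|\underline w_y^\dagger\|<\|\underline w_{y'}^\dagger\| .
\]
\item AdamW with $h\le\lambda\le c$ has $\limsup_t\|W_t-W^\dagger\|\le C(\lambda+h/\lambda)$ almost surely.
\item Start Adam from $w_y=(0,\log\pi_y)$, with $\gamma,h\le c$. With probability tending to one as $\chi\to0$, for all $t$ and $y$,
\[
\|\underline w_y-\underline w_y^\dagger\|\le C\big(\gamma^2+\gamma e^{-cT_t}+h(1+T_t)\big),
\]
with constants independent of $\gamma$.
\item Fix $\lambda>0$. For small $\gamma$, a minimiser of $R(W)+\frac\lambda2\sum_y\|\underline w_y\|^2$ has $\pi_y>\pi_{y'}\implies\|\underline w_y\|>\|\underline w_{y'}\|$.
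\end{enumerate}
\end{theorem}

Part (iv) concerns the objective minimised by SGD with weight decay. The initialisation in (iii) is equivalent to starting the logit adjusted loss of \citet{Menon21} from zero. Its error is small relative to the norms when $\gamma$ is small and $1\ll T_t\ll\gamma/h$.

As $\gamma\to0$, $s_y$ becomes proportional to $\sqrt{\pi_y(1-\pi_y)}$, and the ratios of the norms depend on the priors alone. Take the long-tailed CIFAR profile $\pi_y\propto100^{-(y-1)/(L-1)}$. The rarest label's norm is then about $1.23$ times the most frequent label's for $L=10$, and $1.02$ times for $L=100$. One formula thus yields both an anti-correlated and a nearly flat pattern.

\subsection{Discussion and extensions}\label{sec:discussion}

The results extend to learned representations that settle. Suppose $\Phi(x;\vartheta)$ is bounded as in~\eqref{eqn:assume} and uniformly Lipschitz in $\vartheta$. Suppose $\vartheta_t$ is trained on the same minibatches, with steps bounded by a multiple of $\eta_t$, as happens under Adam. Fix $\vartheta^*$ satisfying~\eqref{eqn:assume}. On the event $\limsup_t\|\vartheta_t-\vartheta^*\|\le h$, Theorem~\ref{thm:shift}(i)--(ii) and Theorem~\ref{thm:limit} hold for $\Phi(\cdot\,;\vartheta^*)$, with constants that also depend on the Lipschitz bound. We do not prove that this event occurs.

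The regime of \S\ref{sec:norm} takes long to reach. With $h$ and the step size both $10^{-3}$, attaining $hT_t=1$ takes $10^6$ steps. For a standard CIFAR run, Theorem~\ref{thm:early} is the more relevant result, and we do not claim that normalisation succeeds there. Much larger shifts do occur in language models~\citep{Stollenwerk25,Kar26}.

Finally,~\eqref{eqn:assume} excludes separable data, and we do not treat Adam with an $\ell_2$ penalty inside the gradient, which constrains the shift directly. We have run no experiments. How much of the effect in a ResNet is due to each mechanism remains an empirical question.

\clearpage
\begin{center}{\bf\Large Supplementary material}\end{center}
\appendix

\section{Proofs of results in body}\label{app:proofs}

\subsection{Two lemmas on the Adam vector field}

For a sequence $(g_k)_{k\ge0}$ in $[-1,1]$, put
\[
\Psi(g)=\frac m{\sqrt v+\epsilon},\qquad m=(1-\beta_1)\sum_k\beta_1^kg_k,\qquad v=h\sum_k\beta_2^kg_k^2 .
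\]
Extend the minibatches to an i.i.d.\ sequence $(Z_t)_{t\in\mathbb Z}$, with natural filtration $\mathcal F_t$. Let $g(\omega,Z)\in[-1,1]$ be one coordinate of the minibatch gradient, uniformly Lipschitz in the parameters $\omega$. Define
\[
U_t^\circ(\omega)=\Psi\big((g(\omega,Z_{t-k}))_{k\ge0}\big),\qquad F(\omega)=\E\,U_t^\circ(\omega).
\]
Up to sign, $F$ is the Adam vector field. The first lemma is an averaging result in the spirit of \citet{Dereich25a}. Its constants $C'$ may depend on all hyperparameters except the step sizes.

\begin{lemma}\label{lem:average}
Let $\omega_t$ be adapted, with $\|\omega_t-\omega_{t-1}\|\le C'\eta_t$, and compute $U_t$ from $g_t=g(\omega_{t-1},Z_t)$. Then $N_t=\sum_{i=1}^t\eta_i(U_i-F(\omega_{i-1}))$ converges almost surely, and $\E\sup_t|N_t|\le C'(\chi+\sqrt\chi)$.
\end{lemma}

\begin{proof}
Put $b=\sqrt{\beta_2}\ge\beta_1$. Since $\sqrt v$ is a weighted Euclidean norm of $g$,
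\[
|\Psi(g)-\Psi(g')|\le C'\sum_kb^k|g_k-g_k'| .
\]
For $k<t$ we have $\|\omega_{t-1}-\omega_{t-k-1}\|\le C'k\eta_{t-k}$. Zero initialisation and bias correction contribute at most $C'b^t$. Hence
\[
|U_t-U_t^\circ(\omega_{t-1})|\le C'\Big(b^t+\sum_{k<t}kb^k\eta_{t-k}\Big).
\]
For fixed $\omega$, write $U_t^\circ(\omega)-F(\omega)=\sum_{k\ge0}\Delta_{t,k}(\omega)$, where
\[
\Delta_{t,k}(\omega)=\E[U_t^\circ(\omega)\mid\mathcal F_{t-k}]-\E[U_t^\circ(\omega)\mid\mathcal F_{t-k-1}].
\]
This function is bounded by $C'b^k$ and is $C'$-Lipschitz. Changing its argument from $\omega_{t-1}$ to $\omega_{t-k-1}$ thus costs at most $C'\min(b^k,k\eta_{t-k})\le C'kb^{(2-q)k}\eta_{t-k}^{q-1}$. Consequently,
\[
U_t-F(\omega_{t-1})=\sum_{k<t}\Delta_{t,k}(\omega_{t-k-1})+e_t,\qquad
|e_t|\le C'\Big(b^t+\sum_{k<t}kb^{(2-q)k}\eta_{t-k}^{q-1}\Big).
\]
As $\eta_t\le\eta_{t-k}$ and $\eta_1\le\sqrt\chi$, we get $\sum_t\eta_t|e_t|\le C'(\sqrt\chi+\chi)$. For each $k$, the partial sums of $\sum_{t>k}\eta_t\Delta_{t,k}(\omega_{t-k-1})$ form a martingale with $L^2$ norm at most $C'b^k\sqrt\chi$. It converges almost surely, and by Doob's inequality its absolute supremum has mean at most $C'b^k\sqrt\chi$. These suprema are therefore summable over $k$, which gives both claims.
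\end{proof}

\begin{lemma}\label{lem:expand}
Let $g_k\in[-1,1]$ be i.i.d., with $G=\E g_k$, $\sigma^2=\E g_k^2\ge c$ and $\kappa=\E g_k^3$. Then
\[
\E\,\Psi(g)=\frac G\sigma-\frac{h\kappa}{2\sigma^3}+O\big(h|G|+h^2\big).
\]
\end{lemma}

\begin{proof}
Put $Y=v-\sigma^2$. Since $\sum_kh^2\beta_2^{2k}\le h$, Hoeffding's inequality gives $\Pr(|Y|\ge u)\le2e^{-2u^2/h}$. Thus $\E Y^2=O(h)$ and $\E Y^4=O(h^2)$.

Let $P(Y)$ be the cubic Taylor polynomial of $\psi(v)=1/(\sqrt v+\epsilon)$ at $\sigma^2$. When $v\ge\sigma^2/2$, we have $|\psi(v)-P(Y)|\le CY^4$. The complementary event has probability at most $2e^{-c/h}$. On it $|mP(Y)|\le C$, and $|m\psi(v)|\le h^{-1/2}$ by Cauchy--Schwarz and $\beta_1\le\beta_2$. Hence $\E\Psi=\E[mP(Y)]+O(h^2)$.

For each $k$, write $Y=Y_k+h\beta_2^k(g_k^2-\sigma^2)$. Here $Y_k$ is independent of $g_k$, with mean zero and variance $O(h)$. Expanding the powers of $Y$,
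\[
\E[(g_k-G)Y]=h\beta_2^k(\kappa-G\sigma^2),\qquad \E[(g_k-G)Y^r]=O(h^2)\quad(r=2,3).
\]
Averaging over $k$ with weights $(1-\beta_1)\beta_1^k$ gives
\[
\E[mY]=\frac{h(1-\beta_1)}{1-\beta_1\beta_2}(\kappa-G\sigma^2)=h\kappa+O(h|G|+h^2),
\]
and $\E[mY^r]=O(h|G|+h^2)$ for $r=2,3$. Finally $\E m=G$, and $\epsilon\le h$ gives $\psi(\sigma^2)=\sigma^{-1}+O(h)$ and $\psi'(\sigma^2)=-\frac12\sigma^{-3}+O(h)$.
\end{proof}

\subsection{The common shift}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
\emph{Step 1: the risk.} Call $W$ centred if its rows sum to zero. The logits then sum to zero, so~\eqref{eqn:assume} gives
\[
R(W)\ge c_0\,\E[\max\nolimits_yf_y-\min\nolimits_yf_y]\ge c\,\E\|W\Phi\|\ge c\,\E\|W\Phi\|^2/\|W\|\ge c\|W\| .
\]
Since $R(0)=\log L$, a centred minimiser $W^*$ exists, and $\|W^*\|\le C$. Within distance one of $W^*$, all $p_y(x)\ge c$. There, the Hessian in a centred direction $V$ is $\E\operatorname{Var}_{y\sim p(x)}[(V\Phi)_y]\ge c\|V\|^2$. The Hessian is also bounded above everywhere.

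Put $\Ex=R-R(W^*)$ and $G=\nabla R$. By convexity, $c\min(d,d^2)\le\Ex\le Cd^2$ and $\|G\|\ge\Ex/d$. Hence
\begin{equation}\label{eqn:pl}
\|G\|^2\ge c\min(\Ex,1),\qquad\text{and}\qquad d^2\le C\Ex\ \text{ whenever }\Ex\le1 .
\end{equation}

\emph{Step 2: the vector field.} Let $\sigma_{yj}^2(W)$ and $\kappa_{yj}(W)$ be the second and third moments of the minibatch gradient. The functions $G,\sigma^2,\kappa$ are bounded, Lipschitz and invariant to shifts. Moreover,
\[
1\ge\sigma_{yj}^2\ge B^{-1}\,\E\big[\Pr(y\mid x)(1-\Pr(y\mid x))\Phi_j^2\big]\ge c_0^3/B .
\]
Lemma~\ref{lem:expand} thus applies at every $W$. In particular, $F=G/\sigma+O(h)$ coordinatewise.

At a minimiser, $G=0$, $\sigma_{yj}=\sigma^*_{yj}=\sqrt{S_{yj}/B}$ and $\kappa_{yj}=-K_{yj}/B^2$. Elsewhere, each differs from this value by $O(\bar d)$, where $\bar d=\min(d,1)$. Since $\sum_yG_{yj}=0$,
\begin{align*}
\sum_y\sigma_{yj}^*F_{yj}
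&=\sum_yG_{yj}\Big(\frac{\sigma_{yj}^*}{\sigma_{yj}}-1\Big)-\frac h2\sum_y\frac{\sigma_{yj}^*\kappa_{yj}}{\sigma_{yj}^3}+O(h\bar d+h^2)\\
&=\frac h{2B}\sum_y\frac{K_{yj}}{S_{yj}}+O(h^2+\bar d^2).
\end{align*}
Dividing by $\sum_y\sigma_{yj}^*$, we obtain
\begin{equation}\label{eqn:conserve}
z(F(W))=ha+O\big(h^2+d(W)^2\big).
\end{equation}

\emph{Step 3: removing the noise.} The entries of $U_t$ are at most $1/\epsilon$ in absolute value, so those of $\lambda W_t$ stay bounded. Lemma~\ref{lem:average} thus applies to every coordinate, with $\omega=W$. Almost surely, there is a time $t_0$ with $\eta_{t_0+1}\le c$ and $\sup_{t\ge t_0}\|N_t-N_{t_0}\|\le h^2$. With probability tending to one as $\chi\to0$, we may take $t_0=0$.

The rest of the argument is pathwise. For $t\ge t_0$, put $X_t=W_t+N_t-N_{t_0}$. Then $\|X_t-W_t\|\le h^2$, and
\begin{equation}\label{eqn:denoised}
X_t=(1-\eta_t\lambda)X_{t-1}-\eta_t\big(F(W_{t-1})+O(h^2)\big).
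\end{equation}

\emph{Step 4: descent.} Put $\eta'=\eta_t/(1-\eta_t\lambda)\in[\eta_t,2\eta_t]$. We may write $X_t=(1-\eta_t\lambda)X'+\eta_t\lambda W^*$, where
\[
X'=X_{t-1}-\eta'\big(G(X_{t-1})/\sigma(W_{t-1})+O(h+\lambda)\big).
\]
Convexity gives $\Ex(X_t)\le\Ex(X')$. Smoothness, $c\le\sigma\le1$ and $\eta_t\le c$ give
\[
\Ex(X')\le\Ex(X_{t-1})-\tfrac14\eta_t\|G(X_{t-1})\|^2+C\eta_t(h+\lambda)^2 .
\]
Writing $\Ex_t=\Ex(X_t)$ and using~\eqref{eqn:pl},
\begin{equation}\label{eqn:descent}
\Ex_t\le\Ex_{t-1}-c\eta_t\min(\Ex_{t-1},1)+C\eta_t(h+\lambda)^2 .
\end{equation}
For small $h+\lambda$, the sequence therefore enters $[0,1]$ and stays there. From then on~\eqref{eqn:descent} is a linear recursion, so $\limsup_t\Ex_t\le C(h+\lambda)^2$. With~\eqref{eqn:pl}, this proves (i).

\emph{Step 5: the weighted mean.} Applying the linear map $z$ to~\eqref{eqn:denoised} and using~\eqref{eqn:conserve},
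\begin{equation}\label{eqn:zrec}
z(X_t)=(1-\eta_t\lambda)z(X_{t-1})-\eta_tha+\eta_t\,O\big(h^2+d(X_{t-1})^2\big).
\end{equation}
By (i), the last term is eventually $\eta_tO((h+\lambda)^2)$. If $\lambda=0$, we sum and divide by $hT_t$. If $\lambda>0$, then $z(X_t)+ha/\lambda$ contracts by $1-\eta_t\lambda$ at each step, up to this error. This proves (ii).

For (iii), take $t_0=0$, so that $\Ex_0\le Cd(W_0)^2\le1$. Iterating and summing~\eqref{eqn:descent} give, respectively,
\[
\Ex_t\le e^{-cT_t}\Ex_0+Ch^2,\qquad \sum_{i\le t}\eta_i\Ex_{i-1}\le C(\Ex_0+h^2T_t).
\]
Now use $d(X_i)^2\le C\Ex_i$, and sum~\eqref{eqn:zrec}.
\end{proof}

For the extension in \S\ref{sec:discussion}, apply Lemma~\ref{lem:average} with $\omega=(W,\vartheta)$, and take $t_0$ so large that $\|\vartheta_t-\vartheta^*\|\le2h$ thereafter. Then $G,\sigma,\kappa$ differ by $O(h)$ from their values at $\vartheta^*$, while $\sum_yG_{yj}=0$ still holds exactly. Step~2 holds with $\bar d+h$ in place of $\bar d$, and the remaining steps are unchanged.

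\subsection{Weight normalisation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write the mean row of $W_t$ as $-\Gamma n$, with $\Gamma\ge0$ and $\|n\|=1$. Then $w_y=w_y^c-\Gamma n$, where $W^c$ is centred. By Theorem~\ref{thm:shift}(i), eventually $W^c=W^*+O(\xi)$, and so $\Gamma n=-z(W_t)+O(1)$. By part (ii), this equals $hT_t(a+O(h))+O(1)$ if $\lambda=0$, and $\frac h\lambda(a+O(\xi))$ if $\lambda>0$. In both cases, eventually,
\[
n=\hat a+O(\xi),\qquad 1/\Gamma=O(\xi).
\]
Now $\|w_y\|=\Gamma-n^\top w_y^c+O(1/\Gamma)$, which gives~\eqref{eqn:normgap}. Further,
\begin{align*}
\Gamma^\tau\frac{w_y^\top\Phi}{\|w_y\|^\tau}
&=\big(w_y^{c\top}\Phi-\Gamma n^\top\Phi\big)\Big(1+\frac{\tau\,n^\top w_y^c}\Gamma+O(\Gamma^{-2})\Big)\\
&=-\Gamma n^\top\Phi+w_y^{c\top}(I-\tau nn^\top)\Phi+O(1/\Gamma).
\end{align*}
The first term does not depend on $y$, and the second is $\bar f_y+O(\xi)$.
\end{proof}

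\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
Since $\one^\top\Phi=1$, the model is well specified, and one minimiser has rows
\[
\tilde w_y=\theta_y+\log(\pi_y/\max\nolimits_{y'}\pi_{y'})\,\one,\qquad \|\tilde w_y\|_\infty\le\log\Lambda+\log\rho .
\]
We may use $\tilde w_y$ in place of $w_y^*$ in Theorem~\ref{thm:limit}, as this changes~\eqref{eqn:limit} by a term independent of $y$. Both $\tilde w_y^\top\Phi-\log\Pr(y\mid x)$ and $\one^\top\tilde w_y/D-\log\pi_y$ are independent of $y$. The claims on scores and norms thus follow once we show
\begin{equation}\label{eqn:goal}
\Big|(\hat a^\top\tilde w_y)(\hat a^\top\Phi)-\frac{\one^\top\tilde w_y}D\Big|\le\delta,
\qquad
\Big|\frac{\hat a^\top\tilde w_y}{\sqrt D}-\frac{\one^\top\tilde w_y}D\Big|\le\delta\quad\text{if }a>0 .
\end{equation}
The claim on accuracy follows too. Indeed, for $\tau=1$ the prediction $\hat y$ maximises $\theta_y^\top\Phi$ up to $2\delta+O(\xi)$, and its balanced accuracy is $L^{-1}\E_Q\exp(\theta_{\hat y}^\top\Phi)$.

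In case (a), each permutation in the group, together with a relabelling, preserves the joint law of features and label. Hence $a_j$ does not depend on $j$. Thus $\hat a=\pm\one/\sqrt D$, and~\eqref{eqn:goal} holds with $\delta=0$.

For the remaining claims, let $O_\Lambda$ hide constants depending only on $\Lambda$. Put $\alpha_k=\E_Q\Phi_1^k$ and $M_k(y,j)=\E[\Phi_j^k\mid y]/\alpha_k$. Each of $M_k$, $p_y/\pi_y$ and $(1-p_y)/(1-\pi_y)$ lies in $[1/\Lambda,\Lambda]$. By~\eqref{eqn:moments},
\[
S_{yj}=\pi_y\E[(1-p_y)\Phi_j^2\mid y],\qquad K_{yj}=\pi_y\E[(1-p_y)(1-2p_y)\Phi_j^3\mid y].
\]
It follows that
\[
\frac{\alpha_2}{\alpha_3}\cdot\frac{K_{yj}}{S_{yj}}=\frac{M_3(y,j)}{M_2(y,j)}+O_\Lambda(\pi_y),\qquad
\sqrt{S_{yj}/\alpha_2}=\sqrt{\pi_yM_2(y,j)}+O_\Lambda(\pi_y).
\]
(If $\Lambda\pi_y\le\frac14$, use $p_y\le\Lambda\pi_y$. Otherwise, all four main terms are at most $\Lambda^4=O_\Lambda(\pi_y)$ in absolute value.) Hence, up to a positive factor independent of $j$,
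\begin{equation}\label{eqn:aj}
a_j\propto\frac{\sum_yM_3(y,j)/M_2(y,j)+O_\Lambda(1)}{\sum_y\sqrt{\pi_y}\sqrt{M_2(y,j)}+O_\Lambda(1)} .
\end{equation}
The denominator is positive by definition, and the numerator is at least $L/\Lambda^2-O_\Lambda(1)$. Thus $a>0$ when $L\ge C_\Lambda$.

In case (b), the pairs $(M_2,M_3)(y,j)$ are independent over $y$, with a law that depends on neither $y$ nor $j$. Put $\iota=\sqrt{\log(4D/\zeta)}/\sum_y\sqrt{\pi_y}$, and note that $\sum_y\sqrt{\pi_y}\le\sqrt L$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$, all $2D$ sums in~\eqref{eqn:aj} are within a factor $1+O_\Lambda(\iota)$ of their means. The $O_\Lambda(1)$ terms are absorbed in this factor. Since $C_\Lambda\iota\le1$, a large enough $C_\Lambda$ gives $a_j=\bar a(1+O_\Lambda(\iota))>0$ for a common $\bar a$. Therefore
\[
\sqrt D\,\hat a_j=1+O_\Lambda(\iota)\ \text{ for all }j,\qquad \sqrt D\,\hat a^\top\Phi=1+O_\Lambda(\iota).
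\]
Together with the bound on $\|\tilde w_y\|_\infty$, this gives~\eqref{eqn:goal}.

Finally, we verify the remark that $a\ne0$ is generic. When $\theta$ is scaled by $\gamma$ and renormalised, $\sum_yK_{y1}/S_{y1}$ is real analytic in $\gamma$, because the features are bounded. At $\gamma=0$ it equals $(L-2)\alpha_3/\alpha_2>0$, so its zeros are isolated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Suppose the rule is optimal. We have $w_y=\theta_y+(\log\pi_y)\one+u$ for some $u$. Let $b_y$ be the projection of $w_y$ onto $\one^\perp$. The $b_y$ are distinct points on a sphere. Thus no three are collinear, and each open cone
\[
\mathcal C_y=\{v\in\one^\perp:\ b_y^\top v>b_{y'}^\top v\ \text{ for all }y'\ne y\}
\]
is non-empty. The closures of these cones cover $\one^\perp$.

At $\Phi=\one/D+v$ with $v\in\mathcal C_y$, the unique optimal label is $y$. For small such $v$, $y$ must maximise the rescaled logits; otherwise the rule errs on an open set of positive probability. Letting $v\to0$, all rescaled logits are equal at $\one/D$. Hence $\log\pi_y$ is an affine function of $\nu_y$, and it suffices to show that $\nu$ takes at most two values.

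Put $H(v)=\max_yb_y^\top v$ and $H'(v)=\max_yb_y^\top v/\nu_y$. By the above and homogeneity, $H'=H/\nu_y$ on the closure of $\mathcal C_y$. The continuous function $H'/H$ is therefore constant on each connected component of $\{H\ne0\}$. The set $\{H<0\}$ is convex. The set $\{H>0\}$ is a union of open half-spaces whose normals are not all on one line, so it is connected.

If $b_y\ne0$, then $\mathcal C_y$ meets one of these two sets, which determines $\nu_y$. At most one label has $b_y=0$, and in that case $\{H<0\}$ is empty. Either way $\nu$ takes at most two values, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
This is the model~\eqref{eqn:model} with $Q$ uniform and $\Lambda=e^{2\gamma}$. Writing $\one_y$ for the indicator vector of $y$,
\[
w_y^*=2\gamma\big(\one_y-\tfrac27\one\big)+b_y\one,
\]
where $b_y=4\gamma$ for frequent labels and $b_y=-2\gamma$ for rare ones. The two terms are orthogonal, so frequent labels have the larger norms. Every frequent logit is at least $4\gamma-\frac47\gamma>0$, and every rare logit is at most $\frac{10}7\gamma-2\gamma<0$. None of the $14$ rare labels is ever predicted, which proves (i).

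For (ii), the rotations of $\mathbb Z_7$ provide the symmetry in Theorem~\ref{thm:consistent}(a). Since $\Phi_j\in\{0,\frac12\}$,~\eqref{eqn:moments} gives $2K_{yj}/S_{yj}\ge1-2\max_xp_y(x)$. Also,
\[
\sum_y\max_xp_y(x)\le7+\frac{14\Lambda}{7\rho+14}<9 .
\]
Thus $2\sum_yK_{yj}/S_{yj}>21-18$, and $a>0$. By Theorem~\ref{thm:consistent}, rare labels eventually have the larger norms, and weight normalisation is $O(h)$-close to $\gamma|x\cap y|$. This has its unique maximum at $y=x$, with a gap of $\gamma$. For small $h$, the rule thus predicts $x$, which is optimal. Its balanced error is $1-e^{2\gamma}/(e^{2\gamma}+10e^\gamma+10)\le20e^{-\gamma}$.
\end{proof}

\subsection{Anti-correlated and flat norms}

\begin{proof}[Proof of Theorem~\ref{thm:early}]
Since the codewords are equidistant,
\begin{equation}\label{eqn:equi}
\Big\|\sum_yu_y\mu_y\Big\|^2=\tfrac12\ell^2\|u\|^2\qquad\text{whenever }\sum_yu_y=0 .
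\end{equation}

(i) The model is well specified, with minimiser $w_y=(\gamma\mu_y,\log\pi_y)$. As $\Phi_j^2=1$, we have $S_{yj}=S_y=\E[p_y(1-p_y)]$ for all $j$. Thus $\underline w_y^\dagger=\gamma(\mu_y-\sum_ks_k\mu_k)$, and~\eqref{eqn:equi} gives the formula.

It remains to show that $\pi_y>\pi_{y'}$ implies $S_y>S_{y'}$. Put $A=\Pr(x\mid y)$, $A'=\Pr(x\mid y')$ and $J=\sum_{k\ne y,y'}\pi_k\Pr(x\mid k)>0$. Then
\[
S_y-S_{y'}=\E[(p_y-p_{y'})(1-p_y-p_{y'})]=\sum_xJ\cdot\frac{\pi_yA-\pi_{y'}A'}{\pi_yA+\pi_{y'}A'+J}.
\]
The permutation exchanging $\mu_y$ and $\mu_{y'}$ swaps $A$ with $A'$, and fixes $J$. Add each fraction to its swapped version, over their common denominator. The numerator is
\[
(\pi_y-\pi_{y'})\big[2(\pi_y+\pi_{y'})AA'+J(A+A')\big]>0 .
\]

(ii), (iii) For any $W$, we have $w_y=w_y^\dagger+z(W)+O(d(W))$. Also $\|a\|\le C$. Claim (ii) now follows from Theorem~\ref{thm:shift}(i)--(ii). For (iii), note that~\eqref{eqn:assume} holds with a single $c_0$ for all $\gamma\le1$, that $d(W_0)\le C\gamma$, and that $z(W_0)$ vanishes outside the bias coordinate. Then apply Theorem~\ref{thm:shift}(iii).

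(iv) Constrain the biases to sum to zero, so that the minimiser is unique. Let $H=\diag(\pi)-\pi\pi^\top$, and let $M$ have rows $\mu_y$. At $\gamma=0$, the minimiser has $\underline W=0$ and $p=\pi$. The Hessian there is block diagonal: it acts as $H+\lambda I$ on the weights, and as $H$ on the centred biases. For general $\gamma$, the gradient in $\underline W$ at this point is $-\tanh(\gamma)HM$. By the implicit function theorem,
\[
\underline W=\gamma(H+\lambda I)^{-1}HM+O(\gamma^2).
\]
Let $u$ be the probability vector with $u_y\propto\pi_y/(\pi_y+\lambda)$. By the Sherman--Morrison formula, $(H+\lambda I)^{-1}H$ is a positive multiple of $\diag(u)-uu^\top$. By~\eqref{eqn:equi}, the leading term of $\|\underline w_y\|^2$ is thus proportional to $u_y^2(1-2u_y+\|u\|^2)$.

Suppose $\pi_y>\pi_{y'}$, so that $u_y>u_{y'}$. Put $\Sigma=u_y+u_{y'}<1$ and $\Pi=u_y^2+u_{y'}^2<\Sigma$. The difference of the two leading terms, divided by $u_y-u_{y'}$, is
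\[
\Sigma(1+\|u\|^2)-\Sigma^2-\Pi\ \ge\ (1-\Sigma)(\Sigma-\Pi)\ >\ 0 .\qedhere
\]
\end{proof}

\end{document}
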